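# The cost of merging paths in sequential Monte Carlo sampling

Claude

*Autonomous unpublished manuscript*

**Summary.** Sequential samplers on discrete spaces, such as those used to parse a basket into themes, must cope with states that have several parents. We ask what this costs when the intermediate distributions are perfect. There are $T$ steps, each state has at most $d$ parents and $d$ children, and the intermediate distributions, whose normalized values are available, are the exact marginals of an unknown random path. On a tree, one particle then gives an exact draw. We consider samplers whose particles only move forwards and which may examine everything within $R$ arrows of a particle. For fixed $d\ge3$, the worst-case number of particles that they need is doubly exponential in $T/R$, at least until it reaches $\exp(cT/\log T)$. A new locally computed backward kernel, combined with rejection control, attains the doubly exponential rate up to constants and a factor $T$. Consequently, polynomially many particles require a range of order $T/\log\log T$, and the least possible cost of a method that scans the neighbourhoods of its particles is $\exp\{\Theta(T/\log T)\}$. A single walker that may step backwards needs only $O(T^2)$ steps.

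*Keywords*: Backward kernel; Local algorithms; Multipath effect; Rejection control sampling; Sequential Monte Carlo methods

## 1. Introduction

Many statistical computations call for samples from a large finite set whose elements are built up in stages. For example, the theme dictionary model of Deng *et al.* (2014) regards a market basket as a sum of hidden themes, and fitting it requires an average over the parses of each basket. Those authors add themes to the dictionary one at a time and let the parses evolve with it. The resulting structure differs from the trees of classical sequential Monte Carlo (SMC) sampling, because a new parse can arise from several old ones. Paths merge, and the weight of a state must be shared among its parents.

Two remedies are available. The SMC sampler of Del Moral *et al.* (2006) shares the weight through a backward kernel. The optimal kernel is usually intractable, so a local substitute is used. The sequential rejection control sampler (SRCS) of Deng *et al.* (2014), which builds on Liu *et al.* (1998) and Fearnhead and Clifford (2003), divides by the probability that some parent survives. Its guarantee, their theorem 3, concerns one step taken from an exact representation of the previous layer. Over many steps it was tested on a triangular lattice with uniform distributions on all layers.

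That lattice has a special property: its distributions are the marginals of a random path, namely that of a Pólya urn. The intermediate targets are thus as good as they can be, and merging is the only difficulty left. This suggests a question. *If the intermediate distributions are known to be the marginals of some path, how many particles does a sequential sampler need?*

We show that the answer depends sharply on the distance $R$ that the sampler can see around its particles. With three parents and three children per state, every sampler of bounded range, including SRCS, needs $\exp(cT/\log T)$ particles in the worst case. The same holds for ranges up to a constant times $T/\log T$. Beyond that point the requirement collapses at a doubly exponential rate, which a new sampler attains.

The closest earlier results concern imperfect intermediate targets. Sinclair and Jerrum (1989) and Rohatgi *et al.* (2025) showed that backtracking tolerates such errors on trees. Golowich *et al.* (2026) showed that SMC sampling has comparable guarantees. They also proved that methods without look-ahead need of order $\log T/\log\log T$ particles when the targets are wrong by a constant factor. Zhu and Lu (2026) obtained exponential lower bounds when errors in the targets accumulate. In these works the law of the path is specified by a tree or by a known reference kernel. Here the targets are exact and only the way of sharing weight is unknown, and forward sampling becomes superpolynomially slower than backtracking. Bernton *et al.* (2019) learned forward and backward kernels by iterative proportional fitting. Our lower bound applies to any such scheme on our systems, provided that its range is limited and its particles only move forwards.

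Several tools are borrowed. Our kernel comes from Douglas–Rachford splitting (Lions and Mercier, 1979), with a reweighting suggested by the method of Sherman (2017). Hiding a matching behind identical local views is familiar from distributed computing (Kuhn *et al.*, 2016; Behnezhad *et al.*, 2023), and our reduction of a random graph to a tree follows Childs *et al.* (2003).

Section 2 defines the problem and states the main theorem. Section 3 presents the new sampler, and Section 4 constructs the hard systems. Section 5 treats backward moves, and Section 6 discusses what remains open. All proofs are in Appendix A.

## 2. Layered systems and forward samplers

A *layered system* consists of finite sets $\mathcal F_0=\{o\},\mathcal F_1,\ldots,\mathcal F_T$, arrows from each $\mathcal F_{t-1}$ to $\mathcal F_t$, and a strictly positive probability distribution $\pi_t$ on each $\mathcal F_t$. We write $\mathcal P(x)$ and $\mathcal B(x)$ for the parents and children of $x$. The system has *degree* $d$ if all these sets have at most $d$ elements. It is *coherent* if there are Markov kernels $K_t$, supported on the arrows, such that
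$$\pi_{t-1}K_t=\pi_t,\qquad t=1,\ldots,T. \tag{1}$$
The goal is to estimate $\mu=\pi_T(h)=\sum_x\pi_T(x)h(x)$ for a function with $|h|\le1$.

If the kernels were known, one particle would give an exact draw from $\pi_T$. On a tree they are known, since $K_t(i,x)=\pi_t(x)/\pi_{t-1}(i)$. Once paths merge, finding them means solving a transportation problem on a whole layer.

A *forward sampler of range* $R\ge1$ starts from $A_0=\{o\}$ and selects sets of particles $A_t\subseteq\mathcal F_t$ under the following rules.

(a) Each member of $A_t$ is a child of a member of $A_{t-1}$.

(b) After selecting $A_t$, the sampler is shown all paths of at most $R$ arrows that start in $A_t$, with arrows crossed in either direction. It is also shown the probabilities of the states on these paths.

(c) After selecting $A_T$, it is told the values of $h$ on $A_T$ and returns an estimate $\hat\mu$.

States carry arbitrary names. The sampler may randomize, remember everything and compute without limit, and it need not be unbiased. Its *mean sample size* (MSS) is at most $n$ if $E|A_t|\le n$ for every $t$. Both samplers compared by Deng *et al.* (2014) have bounded range. The definition also covers look-ahead, any resampling rule and any backward kernel computed within the range.

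Let $n_d(T,R)$ be the least integer $n$ for which some forward sampler of range $R$ has MSS at most $n$ and satisfies $E|\hat\mu-\mu|\le\frac14$, for all coherent systems of degree $d$ with $T$ steps and all $|h|\le1$.

*Theorem 1.* Fix $d\ge3$. There are constants $c,C>0$, depending only on $d$, such that, for all sufficiently large $T$ and all $R\ge1$,
$$c\min\Big\{\exp\Big(\frac{T}{48R}\Big),\ \frac{T}{\log T}\Big\}-C\ \le\ \log n_d(T,R)\ \le\ \log T+C\exp\Big(\frac{18dT}{R}\Big).$$

*Corollary 1.* Fix $d\ge3$ and let $T\to\infty$.

(a) The number $n_d(T,R)$ is bounded by a power of $T$ if $R\ge18dT/\log\log T$. It exceeds every power of $T$ if $R\le T/(96\log\log T)$.

(b) The minimum over $R$ of $R+\log n_d(T,R)$ is of exact order $T/\log T$.

A neighbourhood of radius $R\le T$ contains $\exp\{\Theta(R)\}$ states in the worst case. Part (b) therefore gives the optimal cost, $\exp\{\Theta(T/\log T)\}$, of a method that scans these neighbourhoods.

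The double exponential has an informal explanation. A region of probability $e^{-H}$ can gain mass at a relative rate of order $H/R$ per step without revealing, within distance $R$, where the mass comes from. Then $H$ decays like $\exp(-ct/R)$. A region too rare to hold any of $n$ particles can thus acquire most of the mass in about $R\log\log n$ steps.

## 3. Balanced rejection control sampling

### 3.1. A local backward kernel

Consider one step, and write $a_i=\pi_{t-1}(i)$, $b_x=\pi_t(x)$ and $d_i=|\mathcal B(i)|$. A *weight kernel* is a non-negative function $G$ on the arrows with
$$\sum_{i\in\mathcal P(x)}a_iG(i,x)=b_x\qquad\text{for every }x.\tag{2}$$
Equivalently, $a_iG(i,x)/b_x$ is a backward kernel. The *load* of a parent is $\ell(i)=\sum_xG(i,x)$, the factor by which its weight is multiplied. All loads of $K_t$ equal 1. We seek a locally computable kernel whose loads rarely exceed 1 by much.

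Each parent holds numbers $p_{ix}$, $x\in\mathcal B(i)$, a price $y_i$ and a counter $s_i$, all initially 0. A *sweep* has three steps.

*Step 1*: each child $x$ chooses $(g_{ix})_{i\in\mathcal P(x)}$ to minimize
$$\sum_i a_i2^{s_i}(g_{ix}-p_{ix}+y_i)^2$$
subject to $0\le g_{ix}\le1$ and $\sum_ia_ig_{ix}=b_x$.

*Step 2*: each parent computes $\eta_i=(\sum_xg_{ix}-1)/d_i$ and sets
$$y_i'=\max(y_i+\eta_i,0),\qquad p'_{ix}=g_{ix}+y_i-y_i'.$$

*Step 3*: if $y_i'\ge2$, the parent subtracts 2 from $y_i'$ and adds 1 to $s_i$. The primed values replace the old ones.

Coherence makes step 1 feasible. Let $G$ be the average of the arrays $g$ over $k$ sweeps. It satisfies equation (2), and its row $G(i,\cdot)$ depends only on the states within $2k$ arrows of $i$.

*Lemma 1.* In a coherent system of degree $d$, the loads of $G$ satisfy
$$\sum_ia_i\,\ell(i)^q\le4,\qquad q=k/(3d).$$

The bound does not depend on the size of the layers. A small mean-squared overload would not be enough for our purpose, because overloads compound along paths. Step 3 provides a moment whose order grows linearly with $k$.

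### 3.2. The sampler

Let $G_t$ be this kernel at step $t$, and set $W_0(o)=1$. For $t=1,\ldots,T$ proceed as follows.

(a) *Expansion*: compute $\tilde W_t(x)=\sum_iW_{t-1}(i)G_t(i,x)$ for the children of the current particles.

(b) *Rejection control*: independently, keep each $x$ with probability $\min\{1,n\tilde W_t(x)\}$. Give it weight $W_t(x)=\max\{\tilde W_t(x),1/n\}$ if it is kept, and weight 0 otherwise.

The estimate is $\hat\mu=\sum_xW_T(x)h(x)$.

*Theorem 2.* Let $k\ge6d$. On a coherent system of degree $d$, this sampler has range $2k$ and MSS at most $n$, and $\hat\mu$ is unbiased. If $|h|\le1$, $0<\varepsilon<1$ and
$$\log n\ \ge\ \log(4T/\varepsilon^2)+2\log(20/\varepsilon)\exp(6dT/k),$$
then $E|\hat\mu-\mu|\le\varepsilon$.

Each particle requires $k$ sweeps over at most $d^{2k+1}$ states. For fixed $d$ and $\varepsilon$, the choice $k=\lceil12dT/\log T\rceil$ gives $\log n=O(T^{1/2})$ and total computation $\exp\{O(T/\log T)\}$.

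The proofs use only that the rows of $K_t$ sum to at most 1 and that $\pi_t$ has mass at most 1. If only multiples $Z_t\pi_t$ can be evaluated, it is therefore enough to know each ratio $Z_t/Z_{t-1}$ from above, to within a factor $1+1/T$. The rescaled measures retain mass at least $1/e$, and we divide the estimate for $h$ by the estimate for the constant 1.

### 3.3. Systems of degree 2

The triangular lattice has degree 2. In that case one of the two exponentials disappears.

*Proposition 1.* For coherent systems of degree 2 and any $k\ge1$, there is a weight kernel of range $2k+2$ with all loads at most $1+1/k$. With this kernel, the sampler of Section 3.2 satisfies $E(\hat\mu-\mu)^2\le T\exp(T/k)/n$ for $|h|\le1$.

## 4. Systems on which forward sampling fails

### 4.1. True arrows and decoys

Fix a rational number $\gamma\in(0,1/12]$. Then $\rho=e^\gamma$ is irrational. Between two copies of $\{0,1,\ldots\}$, draw a *true arrow* $i\to j$ whenever $[i,i+1)$ meets $[\rho j,\rho(j+1))$. Each $i$ sends one or two true arrows, and each $j$ receives two or three.

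Give every integer on either side three slots. List the slots that are still vacant on each side in increasing order of their integers, and join corresponding entries by *decoy arrows*. We call the resulting 3-regular bipartite multigraph the *pattern of rate* $\gamma$. True arrows lower the index, and the decoys cancel this drift.

*Lemma 2.* The pattern has the following properties.

(a) If $i\ge10/\gamma$, every arrow $i\to j$ has $-1.2\gamma\le\log(j/i)\le3.2\gamma$. The average of $\log(j/i)$ over the three arrows from $i$ is at least $-0.2\gamma$.

(b) Crossing an arrow in either direction multiplies $\max(\text{index},10/\gamma)$ by at most $e^{4\gamma}$.

### 4.2. The construction

A *layer of resolution* $N$, for real $N\ge1$, consists of the non-empty cells $[i/N,(i+1)/N)\cap[0,1)$, $i=0,1,\ldots$. Each cell has probability equal to its length, and we call $i$ its index. An *idle step* keeps the resolution and joins each cell to itself. An *active step of rate* $\gamma$ divides the resolution by $e^\gamma$ and uses all arrows of the pattern whose two cells exist.

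Fix integers $1\le H\le\tau$, and put
$$H_u=(23/24)^uH,\qquad\gamma_u=H_u/(12\tau).$$
Let $m$ be the first $u$ with $H_u\le1/10$, so that $m\le24\log(10H)+1$. The *base system* starts at resolution $N_0=16^\tau$ and has stages $u=0,\ldots,m-1$. Stage $u$ consists of $\tau$ idle steps followed by $\tau$ active steps of rate $\gamma_u$. It ends at resolution $N_{u+1}=N_u\exp(-\gamma_u\tau)$. Define thresholds $J_u=N_u\exp(-H_u)$. Then
$$H_u=12\gamma_u\tau,\qquad J_{u+1}=J_u\exp(-\gamma_u\tau/2).\tag{3}$$
The cells with index below $J_u$ have probability about $e^{-H}$ at the start and more than $0.9$ at the end. We shall show that the particles stay above these thresholds.

To hide the indices, we randomize the system.

(a) Replace each cell by $M=2^{8\tau}$ copies, which share its probability equally.

(b) Replace each arrow by an independent, uniformly random perfect matching between the copies of its two ends. Any parallel arrows are identified.

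(c) Identify the $2^{12\tau}$ states of the first layer, by a uniformly random bijection, with the leaves of a complete binary tree of depth $12\tau$. The tree has uniform distributions on its levels.

(d) Append idle steps until there are $T$ steps, and number the states of each layer in uniformly random order.

Every outcome has degree 3 and is coherent. To obtain the required path, descend the tree uniformly, choose a uniform point in the cell reached, and follow the true arrows between the cells that contain this point. The copy remains uniform because the matchings are bijections.

*Theorem 3.* Let $\tau$ be sufficiently large, with $\tau\ge R$, $1\le H\le\tau$ and
$$\tau\{14+48\log(10H)\}\le T\le\exp(\tau/1000).$$
Suppose that a forward sampler of range $R$ has MSS at most $n\le\exp(H/200)/1000$ on coherent systems of degree 3 with $T$ steps. Then there are such a system and a set $U\subset\mathcal F_T$ with
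$$\pi_T(U)>0.9,\qquad P(A_T\cap U=\emptyset)\ge0.8.$$

No reweighting can repair this failure, since the sampler has no particle in a set that carries 90% of the target.

## 5. Allowing backward moves

For an arrow $i\to x$ into layer $t$, let $v(i,x)=v(x,i)=\min\{\pi_{t-1}(i),\pi_t(x)\}$. Give $x\in\mathcal F_t$ the mass $w(x)=\pi_t(x)$ if $0<t<T$, and $w(x)=T\pi_t(x)$ if $t\in\{0,T\}$. Consider a walker that moves from $x$ to each parent or child $x'$ with probability $v(x,x')/\{4d\,w(x)\}$, and otherwise stays put.

*Proposition 2.* Let the system be coherent of degree $d$, and let $0<\varepsilon<1$. After $\lceil12dT^2\log(6/\varepsilon)\rceil$ steps from $o$, the walker is in $\mathcal F_T$ with probability at least $1/6$. Conditionally on this event, its law is within $\varepsilon$ of $\pi_T$ in total variation.

This is the argument of Sinclair and Jerrum (1989), with the unknown path of equation (1) taking the place of the paths in a tree. Guo *et al.* (2025) similarly used a transport between successive targets to analyse annealed diffusions. The walker does not need to know the transport, whereas theorem 3 shows that its mere existence does not rescue a forward sampler.

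## 6. Discussion

Good intermediate distributions are commonly regarded as the main requirement for successful SMC sampling. Our results show that, when paths merge, even perfect ones are not enough. One-step guarantees cannot be iterated in general, and no backward kernel of small range removes the multipath effect. Degree 2 is a special case, so experiments on a triangular lattice can understate the difficulty. The lower bound does not cover methods that move particles backwards or within a layer, and proposition 2 gives a reason to include such moves.

Some questions remain. For $R$ below a small constant times $T/\log T$, we have located $\log n_d(T,R)$ only between the orders $T/\log T$ and $T$. We have not determined the best constant in the upper exponent of theorem 1. Finally, our results concern the general sampling framework. We do not claim that the hard systems arise from a theme dictionary, and the bridging distributions of a dictionary need not be coherent, in which case theorem 2 does not apply to them. It would be useful to know which dictionaries admit coherent bridges.

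## Appendix A

### A.1. Proof of lemma 1

Write $K=K_t$, and let $p_i$, $g_i$ and $K_i$ denote rows, with Euclidean norm $|\cdot|$. We show that
$$\mathcal E=\sum_ia_i2^{s_i}\big(1+|p_i-K_i|^2+d_iy_i^2\big)$$
never increases. Initially $\mathcal E\le2$, because $|K_i|^2\le1$.

For steps 1 and 2, use the inner product $\langle f,f'\rangle=\sum_{i,x}a_i2^{s_i}f_{ix}f'_{ix}$ on arrays indexed by arrows. Regard $y$ as the array with entries $y_{ix}=y_i$. Step 1 projects $p-y$ onto a closed convex set that contains $K$, so $\langle g-p+y,g-K\rangle\le0$. Hence
$$\|g-K\|^2+\langle y,g-K\rangle\le\langle p-K,g-K\rangle\le\tfrac12\|p-K\|^2+\tfrac12\|g-K\|^2,$$
which gives
$$\|g+y-K\|^2\le\|p-K\|^2+\|y\|^2.$$
Step 2 has $p'+y'=g+y$. If $y_i'>0$, then $\sum_xp'_{ix}=1\ge\sum_xK(i,x)$. Thus $\langle p'-K,y'\rangle\ge0$, and
$$\|p'-K\|^2+\|y'\|^2\le\|p-K\|^2+\|y\|^2.$$

Since $\eta_i<1$, induction shows that $0\le y_i<2$ at the start of every sweep. If step 3 acts at $i$, then $\eta_i>0$ and $y_i'=2+z$ with $0\le z<1$. In this case $p_i'$ is the projection of $g_i$ onto the half-space of vectors with sum at most 1, which contains $K_i$. So $|p_i'-K_i|^2\le|g_i-K_i|^2\le d_i$. The change in $\mathcal E$ is
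$$a_i2^{s_i}\big\{1+|p_i'-K_i|^2+2d_iz^2-d_i(2+z)^2\big\}\le a_i2^{s_i}(1+3d_i-4d_i)\le0.$$

It follows that $\sum_ia_i2^{s_i}\le2$ after $k$ sweeps. The sum of $\eta_i$ over the sweeps is at most $y_i+2s_i$, so $k\{\ell(i)-1\}\le2d(1+s_i)$. Therefore
$$\ell(i)^q\le\exp[q\{\ell(i)-1\}]\le\exp\{\tfrac23(1+s_i)\}\le2^{1+s_i}.$$
Summing against $a_i$ proves the lemma. ∎

### A.2. Proof of theorem 2

Given the past, the $W_t(x)$ are independent, with means $\tilde W_t(x)$ and variances at most $\tilde W_t(x)/n$. By equation (2) and induction, $EW_t=E\tilde W_t=\pi_t$. This gives unbiasedness and $E|A_t|\le n$.

Here $q\ge2$. Put $\beta_t=\frac12(1-1/q)^{T-t}$ and $r_t=1/(1-\beta_t)$. For $\psi\ge0$ on $\mathcal F_t$, write $G_t\psi(i)=\sum_xG_t(i,x)\psi(x)$, and let $\ell_t$ be the load of $G_t$. Hölder's inequality gives
$$G_t\psi\le\ell_t^{\beta_t}\{G_t(\psi^{r_t})\}^{1-\beta_t}.$$
Raise this to the power $r_{t-1}$ and apply the weighted arithmetic–geometric mean inequality. Since $\beta_t/q=\beta_t-\beta_{t-1}$, we obtain
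$$(1-\beta_{t-1})(G_t\psi)^{r_{t-1}}\le(\beta_t-\beta_{t-1})\,\ell_t^q+(1-\beta_t)\,G_t(\psi^{r_t}).\tag{4}$$

We now truncate, in the spirit of Chatterjee and Diaconis (2018). For $\Lambda\ge1$, define backwards from $\phi_T=1$
$$\psi_t=\phi_t\,I(\phi_t\le\Lambda),\qquad\phi_{t-1}=G_t\psi_t,\qquad\delta_t=\pi_t(\phi_t-\psi_t).$$
Since $r_t-1\ge\beta_0$, we have $\pi_t(\psi_t^{r_t})\le\pi_t(\phi_t^{r_t})-\Lambda^{\beta_0}\delta_t$. Let $S_t=(1-\beta_t)\pi_t(\phi_t^{r_t})$. Integrating inequality (4) against $\pi_{t-1}$, and using lemma 1 and $\pi_{t-1}G_t=\pi_t$, gives
$$S_{t-1}\le S_t+4(\beta_t-\beta_{t-1})-\tfrac12\Lambda^{\beta_0}\delta_t.$$
As $S_T\le\frac12$ and $S_0\ge0$, summation yields
$$\sum_{t=1}^T\delta_t\le5\Lambda^{-\beta_0}.\tag{5}$$

Define $f_T=h$, $h_t=f_tI(\phi_t\le\Lambda)$ and $f_{t-1}=G_th_t$. By induction, $|h_t|\le\psi_t$ and $|f_t-h_t|\le\phi_t-\psi_t$. Since $(\tilde W_t-\pi_t)(h_t)=(W_{t-1}-\pi_{t-1})(f_{t-1})$ and $W_0=\pi_0$, we have
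$$\hat\mu-\mu=\sum_{t=1}^T(W_t-\pi_t)(f_t-h_t)+\sum_{t=1}^T(W_t-\tilde W_t)(h_t).\tag{6}$$
The first sum has mean absolute value at most $2\sum_t\delta_t$. The terms of the second are martingale differences. Each has variance at most $\pi_t(\psi_t^2)/n\le\Lambda/n$, because $\pi_t(\psi_t)\le\pi_{t+1}(\psi_{t+1})\le\cdots\le1$. By inequality (5),
$$E|\hat\mu-\mu|\le10\Lambda^{-\beta_0}+(T\Lambda/n)^{1/2}.$$
Take $\Lambda=(20/\varepsilon)^{1/\beta_0}$. Since $1/\beta_0\le2\exp(2T/q)=2\exp(6dT/k)$, both terms are at most $\varepsilon/2$. ∎

### A.3. Proof of proposition 1

Two adjacent layers form a union of paths and cycles. For a set of children, consider the non-negative solutions of equation (2), restricted to those children, whose row sums are at most 1. The restriction of $K_t$ is one such solution. Choose the solution of least Euclidean norm.

On a cycle with at most $k$ children, use this solution for the whole cycle. On any other component, take all windows of $k$ consecutive children, allowing windows to overhang the ends of a path. Add their solutions and divide by $k$. Each child lies in exactly $k$ windows, so equation (2) holds. The children of a parent meet at most $k+1$ windows, so its load is at most $1+1/k$.

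With $\Lambda=\exp(T/k)$, nothing is truncated in equation (6), and the variance bound follows. ∎

### A.4. Proof of lemma 2

Count the pieces into which the integers and the multiples of $\rho$ cut an initial interval. This shows that $i+\lfloor i/\rho\rfloor$ true arrows leave $\{0,\ldots,i-1\}$ and that $j+\lfloor\rho j\rfloor$ enter $\{0,\ldots,j-1\}$. The corresponding numbers of vacant slots are
$$F(i)=2i-\lfloor i/\rho\rfloor,\qquad F'(j)=2j-\lfloor\rho j\rfloor.$$
A decoy $i\to j$ satisfies $F(i)\le F'(j+1)-1$ and $F'(j)\le F(i+1)-1$. Hence every arrow satisfies
$$\theta i-1<j<\theta(i+1),\tag{7}$$
with $\theta=1/\rho$ for a true arrow and $\theta=\sigma=(2-1/\rho)/(2-\rho)$ for a decoy.

We have $\sigma\ge\rho^2$, because
$$2-1/\rho-\rho^2(2-\rho)=(\rho-1)^3(\rho+1)/\rho.$$
We also have $\sigma\le\rho^3$, because $2-1/\rho\le\rho$ and $\rho^2(2-\rho)\ge1$. For $i\ge10/\gamma$, inequality (7) gives $|\log(j/i)-\log\theta|\le\gamma/5$. At least one of the three arrows from $i$ is a decoy, and part (a) follows. Part (b) follows from $j<\rho^3(i+1)$ and $i<\rho(j+1)$. ∎

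### A.5. Proof of theorem 3

Run the sampler on the random system of Section 4.2, which fits into $T$ steps because $12\tau+2\tau m\le T$. Let $U$ consist of the final states with index below $J_m$. Then $\pi_T(U)\ge\exp(-H_m)>0.9$. For large $\tau$, all $u<m$ satisfy
$$J_{u+1}\ge16^\tau e^{-2H}\ge1200\tau\ge10/\gamma_u.\tag{8}$$

*Limiting the sample size.* Stop the sampler if $|A_{12\tau}|>20n$, or as soon as the total number of particles exceeds $20n(T+1)$. By Markov's inequality, this happens with probability at most $0.1$. For large $\tau$, the stopped sampler sees at most $20n(T+1)6^{R+1}\le7^\tau$ states.

*Reduction to a tree.* Reveal the matchings and the bijection at the leaves only as the sampler's view grows. To reveal an arrow, draw a uniform copy of the cell at its other end. To reveal a leaf, draw a uniform state of the first layer. If the result has not been seen before, accept it. Otherwise declare a collision and complete the draw from the correct conditional distribution. The probability of any collision is at most $49^\tau/M=o(1)$. Because each stage starts with $\tau\ge R$ idle steps, no new leaf is reached from below before a collision.

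Up to this error, we may therefore use an ideal model in which the leaves receive independent uniform cells and each newly revealed arrow leads to a new state. The explored graph is then a tree. Names carry no information about cells, so we may treat them as part of the sampler's own randomness. Equivalently, the new children and the new parents of each state are listed in independent uniformly random orders, and the sampler refers to states by their positions in these lists.

*The first layer.* When $A_{12\tau}$ is selected, no active step has been seen. The selection is thus independent of the cells at the leaves. The probability that it contains an index below $J_0$ is at most
$$20n\lceil J_0\rceil/N_0\le40ne^{-H}\le0.04.$$

*One stage.* Suppose that stage $u$ starts at layer $t$, and write $\gamma=\gamma_u$. Condition on everything revealed up to the selection of $A_t$, including the hidden cells. No active step of this stage has been seen yet. Assume that all members of $A_t$ have index at least $J_u$. We bound the probability that some member of $A_{t+2\tau}$ has index below $J_{u+1}$.

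Call $x\in A_t$ *outer* if its index is at least $J_u\exp(2\gamma\tau)=N_u\exp(-10\gamma\tau)$, and *inner* otherwise. By lemma 2(a), all descendants of an outer particle end the stage with index at least $J_u$.

Let $x$ be inner, and consider the subtree that lies beyond its child. Any state in this subtree that is seen before $A_{t+2\tau}$ is selected is reached from $x$ through at most $\tau+R\le2\tau$ active arrows. These all belong to stage $u$, because the idle steps on either side put the other stages out of range. By lemma 2(b), the index of such a state is at most
$$N_u\exp(-10\gamma\tau+8\gamma\tau)=N_{u+1}\exp(-\gamma\tau).$$
For $\tau\ge5$, its cell and all its neighbours in the pattern therefore exist and have full length in every layer of the stage. It has the probability common to all full cells of its layer, and it has exactly three arrows in each adjacent active step. Consequently, what the sampler sees in this subtree is the same whatever the list orders in it.

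Condition further on the sampler's randomness and on the list orders outside this subtree. The list positions that describe the members of $A_{t+2\tau}$ are now fixed, whereas the orders inside the subtree are still independent and uniform. The index of each selected descendant of $x$ is thus the end point of a walk of $\tau$ steps that chooses uniformly among the three arrows of the pattern.

Stop this walk if it falls below $J_{u+1}$. By inequality (8), lemma 2(a) applies until then. By equation (3), such a fall lowers the logarithm of the index by more than $0.5\gamma\tau$, of which the drift accounts for at most $0.2\gamma\tau$. We use the Azuma–Hoeffding inequality: a martingale with $\tau$ increments, each confined to a predictable interval of length $L$, ends at least $z$ below its start with probability at most $\exp\{-2z^2/(\tau L^2)\}$. With $L=4.4\gamma$ and $z=0.3\gamma\tau$, the fall has probability at most $\exp(-\tau/110)$.

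*Conclusion.* A union bound over the selected particles shows that the probability of a first violation of the thresholds at the end of some stage is at most
$$20n(T+1)\exp(-\tau/110)=o(1),$$
since $n\le\exp(\tau/200)$ and $T\le\exp(\tau/1000)$. The final idle steps preserve indices. Altogether,
$$P(A_T\cap U\ne\emptyset)\le0.1+0.04+o(1)\le0.2.$$
This is an average over random systems, so it holds for at least one of them. ∎

### A.6. Proof of theorem 1 and corollary 1

For $R\ge12d$, the upper bound is theorem 2 with $\varepsilon=\frac14$ and $k=\lfloor R/2\rfloor\ge R/3$. For smaller $R$, complete enumeration uses at most $d^T$ particles and satisfies the bound.

For the lower bound, take $h=\pm I_U$ in theorem 3. When $A_T$ misses $U$, the sampler returns the same estimate for both signs. For one of the signs its mean absolute error is therefore at least $0.8\times0.9>\frac14$. Now set
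$$\tau=\max\Big\{R,\Big\lceil\frac{T}{100\log T}\Big\rceil\Big\},\qquad H=\Big\lfloor\min\Big\{\tau,\ \frac1{10}\exp\Big(\frac{T/\tau-14}{48}\Big)\Big\}\Big\rfloor.$$
If $H\ge1$ and $T$ is large, theorem 3 applies and gives $\log n_d(T,R)\ge H/200-\log1000$. This inequality is trivial if $H=0$.

If $\tau=R$, then $H+1\ge\min\{T/(100\log T),\,0.07\exp(T/48R)\}$. Otherwise $T/\tau\ge50\log T$ for large $T$, and $H+1\ge T/(100\log T)$. This proves theorem 1.

Part (a) of the corollary follows by substitution. For part (b), if $R\le T/(48\log T)$ then $\log n_d(T,R)$ is at least of order $T/\log T$, and otherwise $R$ itself is. The choice $R=\lceil36dT/\log T\rceil$ attains this order. ∎

### A.7. Proof of proposition 2

Let $Z=3T-1$. The walker is reversible with respect to $w/Z$ and stays put with probability at least $\frac12$. Its Dirichlet form is
$$\mathcal D(f)=\frac1{4dZ}\sum_{i\to x}v(i,x)\{f(x)-f(i)\}^2.$$
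Let $X_0,\ldots,X_T$ be the Markov chain with kernels $K_t$. It uses an arrow $i\to x$ with probability at most $v(i,x)$. By the Cauchy–Schwarz inequality,
$$E\{f(X_t)-f(o)\}^2\le T\sum_{i\to x}v(i,x)\{f(x)-f(i)\}^2\le12dT^2\,\mathcal D(f).$$
Since $w/Z$ is a mixture of the $\pi_t$, the variance of $f$ under $w/Z$ obeys the same bound. The spectral gap is therefore at least $\lambda=1/(12dT^2)$.

A reversible chain with non-negative spectrum and gap at least $\lambda$, started at a state of stationary probability $p$, is within $\frac12p^{-1/2}e^{-\lambda s}$ of stationarity in total variation after $s$ steps. Here both $o$ and $\mathcal F_T$ have stationary probability at least $\frac13$. At the stated time the distance is at most $\varepsilon/6$, so $\mathcal F_T$ has probability at least $\frac16$. Conditioning on $\mathcal F_T$ multiplies the distance by at most 6. ∎

## References

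Behnezhad, S., Roghani, M. and Rubinstein, A. (2023) Local computation algorithms for maximum matching: new lower bounds. In *Proc. 64th IEEE Symp. Foundations of Computer Science*.

Bernton, E., Heng, J., Doucet, A. and Jacob, P. E. (2019) Schrödinger bridge samplers. *Preprint* arXiv:1912.13170.

Chatterjee, S. and Diaconis, P. (2018) The sample size required in importance sampling. *Ann. Appl. Probab.*, **28**, 1099–1135.

Childs, A. M., Cleve, R., Deotto, E., Farhi, E., Gutmann, S. and Spielman, D. A. (2003) Exponential algorithmic speedup by a quantum walk. In *Proc. 35th ACM Symp. Theory of Computing*, pp. 59–68.

Del Moral, P., Doucet, A. and Jasra, A. (2006) Sequential Monte Carlo samplers. *J. R. Statist. Soc.* B, **68**, 411–436.

Deng, K., Geng, Z. and Liu, J. S. (2014) Association pattern discovery via theme dictionary models. *J. R. Statist. Soc.* B, **76**, 319–347.

Fearnhead, P. and Clifford, P. (2003) On-line inference for hidden Markov models via particle filters. *J. R. Statist. Soc.* B, **65**, 887–899.

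Golowich, N., Chen, F., Rohatgi, D., Singhal, R., Domingo-Enrich, C., Foster, D. J. and Krishnamurthy, A. (2026) Reject, resample, repeat: understanding parallel reasoning in language model inference. *Preprint* arXiv:2603.07887.

Guo, W., Tao, M. and Chen, Y. (2025) Provable benefit of annealed Langevin Monte Carlo for non-log-concave sampling. In *Proc. Int. Conf. Learning Representations*.

Kuhn, F., Moscibroda, T. and Wattenhofer, R. (2016) Local computation: lower and upper bounds. *J. Ass. Comput. Mach.*, **63**, article 17.

Lions, P.-L. and Mercier, B. (1979) Splitting algorithms for the sum of two nonlinear operators. *SIAM J. Numer. Anal.*, **16**, 964–979.

Liu, J. S., Chen, R. and Wong, W. H. (1998) Rejection control and sequential importance sampling. *J. Am. Statist. Ass.*, **93**, 1022–1031.

Rohatgi, D. *et al.* (2025) Taming imperfect process verifiers: a sampling perspective on backtracking. *Preprint* arXiv:2510.03149.

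Sherman, J. (2017) Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow. In *Proc. 49th ACM Symp. Theory of Computing*, pp. 452–460.

Sinclair, A. and Jerrum, M. (1989) Approximate counting, uniform generation and rapidly mixing Markov chains. *Inform. Computn*, **82**, 93–133.

Zhu, Y. and Lu, Y. (2026) On the power of (approximate) reward models for inference-time scaling. *Preprint* arXiv:2602.01381.
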